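\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ev}[1]{\langle#1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\bKT}{\beta_{\mathrm{KT}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\title{When Thermal Phases of Matter are Connected by Dissipative Evolutions}
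\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two states belong to the same Lindbladian phase if a local dissipative evolution can quickly turn each into the other. Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson showed how to learn such phases, and conjectured that every thermal phase is of this kind. In this work we prove the conjecture, for the definition of Coser and P\'erez-Garc\'ia, whenever correlations decay exponentially, and we show that it fails in general.

Our positive result is a quasi-adiabatic continuation for Gibbs states of non-commuting Hamiltonians, in any dimension and at any positive temperature. If correlations decay along a path of such states, a local Lindbladian joins its endpoints to error $\epsilon$ in time $\polylog(n/\epsilon)$. Nothing is assumed about states off the path, whereas earlier general constructions needed commuting interactions or clustering for perturbed or restricted Hamiltonians. As a consequence, given the interactions, local observables throughout such a phase can be predicted locally from $\log(n/\delta)2^{\polylog(1/\epsilon)}$ samples taken at a single point.

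Our negative result concerns the planar XY model, whose Lindbladian phase diagram we determine completely. The temperatures above the Kosterlitz--Thouless point form one phase, while every temperature at or below it is a phase on its own. There, cooling by any fixed amount takes time at least a power of the system size, even with constant error.
\end{abstract}

\tableofcontents

\section{Introduction}

A phase of matter is useful because what we know about one of its states tells us about the others. For gapped ground states this is made precise by quasi-adiabatic continuation \cite{HW05,BMNS12}: if the gap stays open along a path of Hamiltonians, then a quasi-local unitary evolution carries the ground state along the path. The theorem applies to arbitrary local interactions, and it asks nothing of Hamiltonians that lie off the path. It is also the basis of the rigorous results on learning gapped phases from data \cite{HKT22,LHT24}.

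For mixed states, Coser and P\'erez-Garc\'ia \cite{CPG19} proposed to take fast two-way Lindbladian evolution as the definition of a phase. Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson \cite{ORSW23b} gave a learning algorithm for phases of this kind. They had two classes of thermal states in view. The first consists of Gibbs states with exponentially decaying correlations, treated by other means in \cite{ORSW23a}. The second consists of states with algebraically decaying correlations, which earlier methods did not reach. They conjectured that all thermal phases fit their framework, and left this as an open problem.

There has since been substantial progress on the first class. Ma, Khemani and Sang \cite{MKS26} connected Gibbs states of \emph{commuting} Hamiltonians by a local Lindbladian, assuming that correlations decay along the path. For non-commuting Hamiltonians they obtained a channel circuit under a stronger, stable form of clustering, which also constrains perturbed Hamiltonians. Yin and Khemani \cite{YK26} made the commuting construction exact under a worst-case mixing condition. Two questions remain. Does decay of correlations along the path suffice for general quantum Hamiltonians? And are thermal phases with algebraic decay Lindbladian phases at all?

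In this work we answer the first question with yes and the second with no. For the first, we split the derivative of a Gibbs state into a high-frequency part, generated by a Hamiltonian, and a low-frequency part, generated by a local measurement with feedback. For the second, we study the Kosterlitz--Thouless phase of the XY model. We show that no local observable has longer-ranged correlations than the spin, and that cooling always increases the spin correlation by a power of the distance.

Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:outline} describes the construction and the ideas of the proofs. Section~\ref{sec:relation} compares with earlier work, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the Supplementary Material.

\section{Lindbladian and Thermal Phases of Matter}\label{sec:def}

We consider a box or torus $\Lambda$ with $n$ sites in $D$ dimensions, with a fixed number of qubits on each site. A state is understood to be a family of states indexed by the system size.

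\begin{definition}[Lindbladian Phase]\label{def:phase}
We write $\rho\to\sigma$ if the following holds for every $\epsilon\in(0,1/2)$. After attaching $\polylog(n/\epsilon)$ ancillary qubits to each site, there are product states $\omega,\omega'$ of the ancillas and a time-independent Lindbladian $\cL$, with one term of norm at most $2$ for each pair of neighbouring sites, such that
\[
\norm{e^{t\cL}(\rho\otimes\omega)-\sigma\otimes\omega'}_1\le\epsilon
\qquad\text{for all } t\ge\polylog(n/\epsilon).
\]
The two states are in the same phase, written $\rho\leftrightarrow\sigma$, if $\rho\to\sigma$ and $\sigma\to\rho$.
\end{definition}

This is a restrictive version of \cite[Definition~1]{CPG19}, which also admits terms of polylogarithmic range and asks only that the error vanish as $n\to\infty$. The formal definition in \cite{ORSW23b} asks for an error $\poly(n)e^{-\gamma t}$ with no residual $\epsilon$. Our positive result does not give that exact convergence. Our negative result applies to all of these variants, with ancillas that start in a product state.

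\subsection{Paths of Gibbs States}

We absorb the inverse temperature into the Hamiltonian. A \emph{path of Gibbs states} is a family
\[
\rho_s=\frac{e^{-H(s)}}{\tr e^{-H(s)}},\qquad H(s)=\sum_{j\in\Lambda}h_j(s),\qquad s\in[0,1].
\]
Here $h_j(s)$ is supported in the ball $b_j(r_0)$ of radius $r_0$ around $j$, and $h_j,h_j',h_j''$ are continuous with norm at most $J$. The constants $r_0$ and $J$ are arbitrary, so any fixed positive temperature is allowed.

For Hermitian $V$, let $\partial_V\rho$ denote the derivative at $u=0$ of the Gibbs state of $H+uV$. We abbreviate $\partial_j\rho_s=\partial_{h_j'(s)}\rho_s$, so that $\rho_s'=\sum_j\partial_j\rho_s$. The \emph{response} of the path at distance $r$ is
\begin{equation}\label{eq:response}
\chi(r)=\sup_{j,s}\norm{\tr_{b_j(r)}\partial_j\rho_s}_1 .
\end{equation}
It measures how well an infinitesimal change of one term can be detected from further than $r$ away.

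\begin{condition}[Massive Path]\label{cond:massive}
A path is \emph{massive} if $\chi(r)\le C_0e^{-r^a/C_0}$ for all $r$, with constants $C_0>0$ and $a\in(0,1]$ that do not depend on $n$.
\end{condition}

Exponential decay of correlations in the states $\rho_s$, as assumed in \cite{ORSW23a}, implies this condition (Lemma~\ref{lem:cluster}). The condition itself only involves correlations of the operators $h_j'(s)$. Other observables, such as the order parameter of a broken symmetry, may have long-range order.

\section{Main Results}\label{sec:results}

Our first result says that the response plays the role that the spectral gap plays for ground states.

\begin{theorem}[Continuation of Gibbs States (Informal)]\label{thm:main}
For any path of Gibbs states and any $r$, there is a Lindbladian $\cL_s=\sum_j\cL_{j,s}$, with terms of norm $O(1)$ and range $O(r^D)$, such that
\[
\norm{\cL_{j,s}(\rho_s)-\partial_j\rho_s}_1\le\chi(r)+O(e^{-\Omega(r)}).
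\]
Each term is determined by the interactions within its range. If the path is massive, then $\rho_0\leftrightarrow\rho_1$.
\end{theorem}

The formal versions are Theorems~\ref{thm:flow} and~\ref{thm:phase}. The response cannot be removed from the bound, since terms of range $R$ cannot achieve an error below $\chi(R)$ for all $j$ and $s$. A path is therefore massive \emph{if and only if} each $\partial_j\rho_s$ is generated, to any error $\eta$, by a bounded Lindbladian of range $\polylog(1/\eta)$.

\subsection{Thermal Phases with Algebraic Decay}

The XY model on the $L\times L$ torus has a classical unit vector $s_x=(\cos\theta_x,\sin\theta_x)$ at each site. Its Gibbs state is
\[
\pi_\beta(d\theta)\propto\exp\Big(\beta\sum_{x\sim y}\cos(\theta_x-\theta_y)\Big)\,d\theta .
\]
Spin correlations decay exponentially for $\beta<\bKT$ and algebraically for $\beta\ge\bKT$, where $\bKT<\infty$ \cite{FS81}. The low-temperature regime is the standard example of a thermal phase with algebraic decay. For this model we read Definition~\ref{def:phase} with ancillas that may store angles as well as qubits.

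\begin{theorem}[Phase Diagram of the XY Model (Informal)]\label{thm:xy}
We have $\pi_\beta\leftrightarrow\pi_{\beta'}$ if and only if $\beta=\beta'$ or both are smaller than $\bKT$. Moreover, if $\beta_0<\beta_1$ and $\beta_1\ge\bKT$, then a local Lindbladian needs time $L^{\Omega(1)}$ to bring $\pi_{\beta_0}$ within total variation distance $0.49$ of $\pi_{\beta_1}$.
\end{theorem}

The formal versions are Theorem~\ref{thm:nocool} and Corollary~\ref{cor:diagram}. The lower bound holds for time-dependent evolutions that break rotation and translation symmetry and use ancillas of any dimension. In particular, it excludes passing quickly through a reference state, so the conjecture of \cite{ORSW23b} fails for the Kosterlitz--Thouless phase. The example has continuous spins, and we do not give one with finite local dimension.

\subsection{Learning a Thermal Phase from One Point}

The algorithms of \cite{ORSW23a,ORSW23b} predict an observable at a parameter $x$ from samples whose parameters are locally close to $x$. They therefore need samples from all over the phase. Theorem~\ref{thm:main} lets us transport the observable to the data.

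\begin{corollary}[Learning from One Point (Informal)]\label{cor:learn}
Let $\rho(x)$, for $x$ in a convex set $\Phi\subseteq[-1,1]^m$, be Gibbs states with exponentially decaying correlations, and fix $x_0\in\Phi$. Single-qubit measurements on $N=\log(n/\delta)2^{\polylog(1/\epsilon)}$ copies of $\rho(x_0)$ suffice, with probability $1-\delta$, to predict every local observable at every $x\in\Phi$ to error $\epsilon$. Each prediction uses only the outcomes and interactions within distance $\polylog(1/\epsilon)$ of the observable.
\end{corollary}

The formal version is Theorem~\ref{thm:learn}. Unlike in \cite{ORSW23b}, the learner must know the nearby interactions. The data supply what those interactions leave undetermined, such as which pure phase a distant boundary has selected. The set $\Phi$ may be low-dimensional, for example an interval of temperatures.

\section{The Construction and Proof Outline}\label{sec:outline}

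\subsection{The Construction}

Fix a site $j$ and a time $s$, and put $V=h_j'(s)$. We average the Heisenberg evolution of $V$ against two fixed kernels to get local operators $K$ and $Y$. For a constant $\lambda$ we then set
\[
A=\big(\tfrac12-Y/\lambda\big)^{1/2},\qquad B=(1-A^\dagger A)^{1/2},
\]
and
\begin{equation}\label{eq:generator}
\cL_{j,s}(\sigma)=-i[K,\sigma]+\lambda\big(A\sigma A^\dagger+\cR(B\sigma B)-\sigma\big).
\end{equation}
Thus the system evolves under $K$ and is measured at rate $\lambda$. On outcome $A$ nothing more is done. On outcome $B$, the channel $\cR$ discards the ball $b_j(r)$ and rebuilds it with the recovery map of Chen and Rouz\'e \cite{CR25}.

\subsection{Proof Outline}

\noindent\textbf{Separating the Frequencies:} For a classical system, $\rho+\partial_V\rho/\lambda$ is again a state, and one can try to jump to it. For a quantum system it need not be positive. The obstruction comes from matrix elements between distant energies, and these can be generated by a Hamiltonian. The remainder has the form $-\rho^{1/2}X\rho^{1/2}+\ev{V}\rho$, where $Y=\rho^{1/2}X\rho^{-1/2}$ is quasi-local at every temperature. The square root defining $A$ makes $A\rho A^\dagger$ exactly affine in $X$, with no second-order error.

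\medskip
\noindent\textbf{Repairing the Other Outcome:} A measurement inside a ball does not change the average state outside it. Outcome $A$ changes that state by an amount controlled by $\chi(r)$, so the same holds for outcome $B$. Discarding and rebuilding the ball therefore returns outcome $B$ to $\rho_s$. Each term is analysed on $\rho_s$ alone, which is why perturbed Hamiltonians never appear.

\medskip
\noindent\textbf{Ruling Out Fast Cooling:} After a short evolution, the mean of each output spin is a local function of the input. We bound the correlations of all such functions by the spin correlations at $\beta_0$. We then show that these are smaller than the spin correlations at $\beta_1$ by a power of the distance. The magnetisation of the output thus fluctuates far too little for the output to be close to $\pi_{\beta_1}$.

\section{Relation to Other Results on Thermal Phases}\label{sec:relation}

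\subsection{Connecting Gibbs States}

The closest work is \cite{MKS26}. Theorem~\ref{thm:main} extends its commuting result (Theorem~4 there) to all finite-range Hamiltonians, without the stronger hypothesis of its non-commuting result (Theorem~1 there). The difference matters near phase coexistence, where a state can cluster although weak perturbations destabilise it. The conclusion of \cite{YK26} is stronger than ours, being exact in constant time. It requires commuting terms, and decay of correlations under arbitrary conditioning of distant sites. Connections are also known at high temperature \cite{KYL26} and in regimes controlled by a cluster expansion \cite{Stable26}. Preparation from a product state follows from clustering in all subvolumes \cite{BK19,CR25}. A different approach to extrapolation within a phase, through approximate analyticity, is taken in \cite{HC26}.

Several of our ingredients come from earlier work. The operator $K$ is a quasi-adiabatic generator \cite{HW05}. Gaussian filters are used to control imaginary-time evolution in \cite{CKG23,CR25}. Combining clustering with a recovery map to undo a local change goes back to \cite{BK19}, and is developed in \cite{MKS26,LFH26}. The new step is the instrument in \eqref{eq:generator}, which realises a non-commuting derivative using only the recovery map of the unperturbed state.

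\subsection{Continua of Phases}

Continuous families of mixed-state phases have been obtained by linear interpolation between states \cite{Interp26}. It is also a familiar heuristic that local channels cannot slow down the algebraic decay of correlations. To turn this into a proof for an interacting model, one must control every local observable and separate arbitrarily close temperatures. We do so with the Ising representation of Chayes \cite{Cha98}, a covariance inequality of Newman \cite{New80} and the duplicate variables of Ginibre \cite{Gin70}. We do not need the existence of a decay exponent.

\section{Conclusions and Discussion}\label{sec:conc}

Every massive thermal phase lies within a single Lindbladian phase, whether or not its interactions commute. The Kosterlitz--Thouless phase instead splits into a continuum of Lindbladian phases. Learning it across temperatures will therefore need an argument other than fast local evolution between its states.

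\subsection{Future Work and Related Questions}

\noindent\textbf{Gate Complexity.} Our local terms act on polylogarithmically many qubits, and we do not show that they have small circuits. The global Markov property announced in \cite{Markov26} should reduce the range $O(r^D)$ to $O(r)$, but would not settle this question.

\medskip
\noindent\textbf{Reversibility.} Each term of our evolution is undone on $\rho_s$ by another local term. We do not prove the gate-by-gate reversibility of \cite{SLM25} for the resulting circuit.

\medskip
\noindent\textbf{Other Massless Phases.} We expect Theorem~\ref{thm:xy} to have analogues for clock models and for quantum magnets with a continuous symmetry. We also do not know whether fast \emph{heating} is possible within the Kosterlitz--Thouless phase.

\clearpage
\appendix
\section*{Supplementary Material}

\section{Notation and Preliminaries}

Distances $d(x,y)$ and balls $b_j(r)$ refer to the $\ell^\infty$ metric. Superoperators are measured in the completely bounded $1\to1$ norm. We write $\ev{O}=\tr[O\rho]$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $D$, $r_0$, $J$, the local dimension and the constants in our hypotheses, but never on the system size or the accuracy.

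\subsection{Toolbox}

\begin{lemma}[Lieb--Robinson Bound, \cite{BaK12}]\label{lem:LR}
Consider a possibly time-dependent Lindbladian $\sum_j\cL_j$, where $\cL_j$ is a Lindbladian of norm $O(1)$ on $b_j(R)$ and $R\ge1$. Let $O$ be supported on $S$, and let $O(t)$ be its Heisenberg evolution over a time $t$. Let $O'(t)$ be its evolution after deleting any set of terms whose supports are at distance at least $\ell$ from $S$. Then
\[
\norm{O(t)-O'(t)}\le C|S|\norm{O}\exp\big(CR^Dt-\ell/(CR)\big).
\]
The constants do not depend on the local dimensions.
\end{lemma}

\begin{lemma}[Local Recovery, Corollary III.1 of \cite{CR25}]\label{lem:CR}
Let $\rho$ be the Gibbs state of a Hamiltonian as in Section~\ref{sec:def}. For any $S\subseteq\Lambda$ and $\ell\ge1$, there is a channel $\cR$ on the $\ell$-neighbourhood of $S$ which begins by replacing $S$ with the maximally mixed state, and which satisfies
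\[
\norm{\cR(\rho)-\rho}_1\le Ce^{C|S|-\ell/C}.
\]
\end{lemma}

Lemma~\ref{lem:CR} assumes no decay of correlations. After the replacement, $\cR$ is a time average of the Gibbs sampler of \cite{CKG23} for the Hamiltonian restricted to the neighbourhood. It thus depends only on the interactions there, and it does so continuously. Because $\cR$ first discards $S$, every Hermitian $Z$ satisfies
\begin{equation}\label{eq:discard}
\norm{\cR(Z)}_1\le\norm{\tr_SZ}_1 .
\end{equation}

\section{Continuation of Gibbs States}\label{app:flow}

\subsection{Generating the Response to One Term}

Fix a Hamiltonian $H$ with Gibbs state $\rho$, and a Hermitian $V$ supported in $b_j(r_0)$ with $\norm V\le J$. Let $E_a$ be the eigenvalues of $H$, and $p_a$ the corresponding eigenvalues of $\rho$. In this eigenbasis, writing $\nu=E_a-E_b$, define
\begin{equation}\label{eq:KXY}
K_{ab}=\frac{1-e^{-\nu^2}}{i\nu}V_{ab},\qquad
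X_{ab}=e^{-\nu^2}\frac{\sinh(\nu/2)}{\nu/2}V_{ab},\qquad
Y=\rho^{1/2}X\rho^{-1/2}.
\end{equation}
The multipliers are extended to $\nu=0$ by continuity. Both $K$ and $X$ are Hermitian, and $\ev Y=\ev X=\ev V$.

\begin{lemma}[Splitting the Derivative]\label{lem:split}
We have
\begin{equation}\label{eq:split}
\partial_V\rho=-i[K,\rho]-Y\rho+\ev V\rho .
\end{equation}
For each $r\ge r_0$ there are operators $K_r=K_r^\dagger$ and $Y_r$ on $b_j(r)$, depending continuously on $V$ and the interactions in that ball and on nothing else, such that
\[
\norm{K-K_r}+\norm{Y-Y_r}\le Ce^{-r/C},\qquad \norm{K_r}\le C,\qquad \norm Y,\norm{Y_r}\le e^{1/4}J .
\]
\end{lemma}

\begin{proof}
Duhamel's formula gives $\partial_V\rho=-\int_0^1\rho^wV\rho^{1-w}dw+\ev V\rho$. The $(a,b)$ entry of the integral is $m_{ab}V_{ab}$, where
\[
m_{ab}=\sqrt{p_ap_b}\,\frac{\sinh(\nu/2)}{\nu/2},\qquad \nu\, m_{ab}=p_b-p_a .
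\]
The entries of $-i[K,\rho]$ are therefore $-(1-e^{-\nu^2})m_{ab}V_{ab}$. Those of $Y\rho=\rho^{1/2}X\rho^{1/2}$ are $e^{-\nu^2}m_{ab}V_{ab}$. This proves \eqref{eq:split}.

Let $g(t)=(4\pi)^{-1/2}e^{-t^2/4}$, so that $\int g(t)e^{i\nu t}dt=e^{-\nu^2}$, and let $V(t)=e^{iHt}Ve^{-iHt}$. Note that $Y_{ab}=V_{ab}\int_0^1e^{-\nu^2-w\nu}dw$. Comparing entries gives $K=\int k(t)V(t)\,dt$ and $Y=\int y(t)V(t)\,dt$, with
\[
k(t)=-\operatorname{sgn}(t)\int_{|t|}^\infty g(u)\,du,\qquad
y(t)=g(t)\int_0^1e^{w^2/4+iwt/2}\,dw .
\]
These kernels satisfy $|k(t)|\le Cg(t)$ and $|y(t)|\le e^{1/4}g(t)$. Define $K_r$ and $Y_r$ by the same integrals, keeping only the terms of $H$ inside $b_j(r)$. By Lemma~\ref{lem:LR}, this changes $V(t)$ by at most $Ce^{C|t|-r/C}$. Integration against the Gaussian gives the bounds.
\end{proof}

The splitting shows that Condition~\ref{cond:massive} follows from the usual clustering property.

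\begin{lemma}[Clustering Implies Decay of the Response]\label{lem:cluster}
Suppose that every state on a path satisfies
\[
|\ev{OO'}-\ev O\ev{O'}|\le C|S'|^{C}\norm O\norm{O'}e^{-d(S,S')/C}
\]
for all observables $O,O'$ with disjoint supports $S,S'$. Then the path is massive with $a=1$.
\end{lemma}

\begin{proof}
We may assume $r\ge2r_0$, since $\chi\le2J$ always. Let $O$ be supported outside $b_j(r)$, with $\norm O\le1$. It commutes with $K_{r/2}$. By \eqref{eq:split} and $\ev V=\ev Y$,
\[
|\tr[O\,\partial_V\rho]|\le|\ev{OY_{r/2}}-\ev O\ev{Y_{r/2}}|+Ce^{-r/C}.
\]
Apply the hypothesis to the Hermitian and anti-Hermitian parts of $Y_{r/2}$, and take the supremum over $O$.
\end{proof}

The next proposition is the central step. It makes no assumption on correlations.

\begin{proposition}[A Local Generator for the Response]\label{prop:one}
For each $r\ge\max(r_0,1)$, there is a channel $\Psi$ on $b_j(R)$, with $R\le Cr^D$, such that the Lindbladian $\cL=-i[K_r,\cdot\,]+\lambda(\Psi-\mathrm{id})$ with $\lambda=6J$ satisfies
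\[
\norm{\cL(\rho)-\partial_V\rho}_1\le\norm{\tr_{b_j(r)}\partial_V\rho}_1+Ce^{-r/C}.
\]
It depends only on $V$ and the interactions in $b_j(R)$, and it does so continuously.
\end{proposition}

\begin{proof}
Consider the power series
\[
f(z)=\Big(\frac12-\frac z\lambda\Big)^{1/2}=\frac1{\sqrt2}\sum_{k\ge0}\binom{1/2}{k}\Big(-\frac{2z}\lambda\Big)^k .
\]
If $\norm Z\le\lambda/4$, then summing absolute values gives
\[
\norm{f(Z)}\le2^{-1/2}\big(2-2^{-1/2}\big)<1 .
\]
The same termwise estimate shows that $f$ is Lipschitz in operator norm on this set. The set contains $Y$ and $Y_r$. It also contains $X$, which is Hermitian and has the same spectrum as $Y$.

Since $Y\rho^{1/2}=\rho^{1/2}X$, we have $f(Y)\rho^{1/2}=\rho^{1/2}f(X)$. As $f(X)$ is Hermitian,
\begin{equation}\label{eq:exact}
f(Y)\,\rho\,f(Y)^\dagger=\rho^{1/2}f(X)^2\rho^{1/2}=\frac\rho2-\frac{Y\rho}{\lambda}.
\end{equation}

Put $S=b_j(r)$, $A=f(Y_r)$ and $B=(1-A^\dagger A)^{1/2}$. Both $A$ and $B$ are supported on $S$. Apply Lemma~\ref{lem:CR} with $\ell=Cr^D$ large enough that $\norm{\cR(\rho)-\rho}_1\le e^{-r}$, and define the channel
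\[
\Psi(\sigma)=A\sigma A^\dagger+\cR(B\sigma B).
\]
Let $q=\frac12+\ev V/\lambda\in[0,1]$. Combining \eqref{eq:split}, \eqref{eq:exact} and the truncation bounds gives
\begin{equation}\label{eq:approx}
\partial_V\rho=-i[K_r,\rho]+\lambda\big(A\rho A^\dagger-(1-q)\rho\big)+Z_0,\qquad\norm{Z_0}_1\le Ce^{-r/C}.
\end{equation}

Now trace out $S$. The commutator vanishes, and $\tr_S(A\rho A^\dagger+B\rho B)=\tr_S\rho$. Hence
\begin{equation}\label{eq:outside}
\lambda\tr_S(B\rho B-q\rho)=-\tr_S\partial_V\rho+\tr_SZ_0 .
\end{equation}
On the other hand, subtracting \eqref{eq:approx} from $\cL(\rho)$ gives
\[
\cL(\rho)-\partial_V\rho=\lambda\,\cR(B\rho B-q\rho)+\lambda q\big(\cR(\rho)-\rho\big)-Z_0 .
\]
The first term is bounded by \eqref{eq:discard} and \eqref{eq:outside}. The other two have norm at most $Ce^{-r/C}$.
\end{proof}

\begin{theorem}[Continuation of Gibbs States]\label{thm:flow}
Consider any path of Gibbs states and any $r\ge\max(r_0,1)$, and put $\eta=\chi(r)+Ce^{-r/C}$. There are Lindbladians $\cL_{j,s}$ on $b_j(R)$, with $R\le Cr^D$, which have norm at most $C$, are continuous in $s$, and satisfy
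\begin{equation}\label{eq:termwise}
\norm{\cL_{j,s}(\rho_s)-\partial_j\rho_s}_1\le\eta .
\end{equation}
Each is determined by $h_j'(s)$ and the terms of $H(s)$ in $b_j(R)$. The evolution $\cE_{s\to s'}$ generated by $\cL_s=\sum_j\cL_{j,s}$ satisfies
\[
\norm{\cE_{0\to1}(\rho_0)-\rho_1}_1\le n\eta .
\]
Conversely, if any Lindbladians on the balls $b_j(R)$ satisfy \eqref{eq:termwise} with some $\eta$, then $\chi(R)\le\eta$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:one} with $H=H(s)$ and $V=h_j'(s)$. For the global bound, integrate
\begin{equation}\label{eq:duhamel}
\frac{d}{ds}\cE_{s\to1}(\rho_s)=\sum_j\cE_{s\to1}\big(\partial_j\rho_s-\cL_{j,s}(\rho_s)\big)
\end{equation}
and use that channels contract the trace norm. The converse holds because $\tr_{b_j(R)}\circ\,\cL_{j,s}=0$.
\end{proof}

Using $-V$ in place of $V$ gives a term $\cL'_{j,s}$ on the same ball with $\lVert(\cL_{j,s}+\cL'_{j,s})(\rho_s)\rVert_1\le2\eta$. This is the termwise reversibility mentioned in Section~\ref{sec:conc}.

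\subsection{Passing to a Time-Independent Lindbladian}

\begin{theorem}[Massive Paths Stay in One Phase]\label{thm:phase}
For a massive path and $\epsilon\in(0,1/2)$, there is a nearest-neighbour channel circuit of depth $\polylog(n/\epsilon)$, with $\polylog(n/\epsilon)$ ancillary qubits per site, that maps $\rho_0$ to within trace norm $\epsilon$ of $\rho_1$. Moreover, $\rho_0\leftrightarrow\rho_1$.
\end{theorem}

\begin{proof}
In this proof $\polylog$ stands for $\polylog(n/\epsilon)$. It suffices to achieve error $O(\epsilon)$. Choose $r=\polylog$ so that $n\eta\le\epsilon$ in Theorem~\ref{thm:flow}. Then $R=\polylog$.

\medskip
\noindent\emph{Step 1: discretising time.} Let $M=\poly(n/\epsilon)$ be large. For $0\le k<M$, let $K_{j,k}$ and $\Psi_{j,k}$ be the Hamiltonian and the channel appearing in $\cL_{j,k/M}$. At step $k$, apply the unitary $U_k=\exp(-i\sum_jK_{j,k}/M)$. Then go through the sites in a fixed order, applying each $\Psi_{j,k}$ independently with probability $\lambda/M$.

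This step equals $\mathrm{id}+\cL_{k/M}/M+O(n^2/M^2)$. Duhamel's formula and H\"older's inequality give $\norm{\rho_s''}_1\le Cn^2$. The $M$ steps therefore take $\rho_0$ to within $n\eta+Cn^2/M\le2\epsilon$ of $\rho_1$.

\medskip
\noindent\emph{Step 2: moving the unitaries to the end.} Let $W_k=U_k\cdots U_0$. The same evolution is obtained by applying the channels
\[
\sigma\mapsto W_k^\dagger\Psi_{j,k}(W_k\sigma W_k^\dagger)W_k
\]
with the same probabilities and in the same order, and then applying $W_{M-1}$.

Each $W_k$ is an evolution for time at most $1$ under bounded terms of range $R$. Apply Lemma~\ref{lem:LR} to a unitary dilation of $\Psi_{j,k}$. It shows that the conjugated channel is within $\epsilon/n$ of a channel $\Psi'_{j,k}$ on $b_j(R')$, with $R'=\polylog$. Making all these replacements costs at most $nM\cdot(\lambda/M)\cdot(\epsilon/n)=\lambda\epsilon$.

For $W_{M-1}$ we use the block decomposition of \cite{HHKL18}. It approximates, to error $\epsilon$, an evolution for time $T$ under a time-dependent lattice Hamiltonian with bounded finite-range terms by a circuit of depth $O(1+T)$ whose gates have range $O(\log(n(1+T)/\epsilon))$. After grouping sites into cubes of side $O(R)$ and rescaling time, it applies here with $T=\poly(R)$.

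\medskip
\noindent\emph{Step 3: running the jumps in parallel.} Call $(k,j)$ a \emph{mark} if $\Psi'_{j,k}$ is applied, and order the marks lexicographically. Call two sites \emph{close} if their balls of radius $R'$ intersect. Each site is close to at most $\Delta=\polylog$ sites, itself included. A \emph{chain} is an increasing sequence of marks whose consecutive sites are close. For $p\le M$, the expected number of chains of length $p$ is at most
\[
n\Delta^{p-1}\binom{M+p-1}{p}\Big(\frac\lambda M\Big)^p\le n\frac{(2\lambda\Delta)^p}{p!}.
\]
This is at most $\epsilon$ for some $p=\polylog$, and we may take $M\ge p$.

Each site now draws its own marks and stores the first $p$ of them, using $\polylog$ bits. In one \emph{round}, each site checks whether its first pending mark precedes all other pending marks at close sites. If so, it applies the corresponding channel and deletes the mark. By colouring the sites, a round can be written as $\polylog$ layers of gates of range $O(R')$.

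Suppose there is no chain of length $p$. Then all marks are stored, and by induction a mark is executed by round $i$ if the longest chain ending in it has length $i$. So $p$ rounds execute every mark. Channels with overlapping supports are applied in their original order, so the result is the desired evolution. The exceptional event contributes error at most $2\epsilon$.

We have obtained a circuit of $\polylog$ depth and range. Each gate can be implemented by swapping the qubits it acts on into spare ancillas at one site, applying it there, and swapping back. At the end we reset all ancillas. This gives a nearest-neighbour circuit of depth $p'=\polylog$.

\medskip
\noindent\emph{Step 4: removing the time dependence.} Regard every gate as acting on an edge. Give each site a counter that records how many of its gates have been executed. For an edge $e$, let $\Theta_e$ be the channel that reads the two counters. If they show that the same gate on $e$ is next at both sites, it applies that gate and increments both counters. Otherwise it does nothing further. Set $\cL=\sum_e(\Theta_e-\mathrm{id})$.

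Under $\cL$, each gate is executed an independent $\mathrm{Exp}(1)$ time after its immediate predecessors, of which there are at most two. The completion time is thus a maximum over at most $np'2^{p'}$ paths of a sum of at most $p'$ such variables. Each variable $\tau$ has $\E e^{\tau/2}=2$. The circuit is therefore unfinished at time $t$ with probability at most $np'4^{p'}e^{-t/2}$, which is below $\epsilon$ for all $t\ge\polylog$.

Once the circuit has finished, the ancillas and counters are in a fixed product state and nothing else happens. This proves $\rho_0\to\rho_1$. The reversed path is also massive, so $\rho_1\to\rho_0$.
\end{proof}

\noindent\textbf{Classical spins.} Both theorems also hold for classical spins with values in a circle. In that case $K=0$ and $X=Y=V$. The channel $\Psi$ keeps the configuration with probability $\frac12-V/\lambda$, and otherwise resamples $b_j(r)$ from its conditional Gibbs distribution. This resampling is an exact recovery map, and the proofs are unchanged.

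\section{Learning a Massive Phase from One Point}

Let $H(x)=\sum_jh_j(x_j)$, where each $x_j$ consists of $O(1)$ parameters and each $h_j$ is bounded and continuous together with its first two derivatives. Let $\rho(x)$ be the Gibbs state of $H(x)$.

\begin{theorem}[Learning from One Point]\label{thm:learn}
Let $\Phi\subseteq[-1,1]^m$ be convex and let $x_0\in\Phi$. Suppose that the segments from $x_0$ to the points of $\Phi$ are massive paths, with common constants. For $\epsilon\in(0,1/2)$ there is $\ell=\polylog(1/\epsilon)$ with the following property. For each $x\in\Phi$ and each observable $O$ on $b_i(r_0)$ with $\norm O\le1$, there is an observable $\widetilde O$ on $b_i(\ell)$ with $\lVert\widetilde O\rVert\le1$ such that
\[
\big|\tr[O\rho(x)]-\tr[\widetilde O\rho(x_0)]\big|\le\epsilon/2 .
\]
It is determined by $O$ and by the interactions in $b_i(\ell)$ along the segment. Consequently, for $\delta\in(0,1/2)$, random Pauli measurements on $N=\log(n/\delta)2^{\polylog(1/\epsilon)}$ copies of $\rho(x_0)$ give estimates of all these values $\tr[O\rho(x)]$ to error $\epsilon$, simultaneously with probability $1-\delta$.
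\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:flow} to the segment, with $r$ large and $r\le R\le Cr^D$, and put $\ell=R^{D+2}$. Let $O_s=\cE_{s\to1}^\dagger(O)$, and let $O_s^{(u)}$ be the same evolution using only the terms inside $b_i(u)$. Lemma~\ref{lem:LR} gives
\[
\lVert O_s-O_s^{(u)}\rVert\le\zeta(u):=Ce^{CR^D-u/(CR)} .
\]
We take $\widetilde O=O_0^{(\ell)}$. Write $Z_{j,s}=\partial_j\rho_s-\cL_{j,s}(\rho_s)$. By \eqref{eq:duhamel},
\[
\tr[O\rho_1]-\tr[O_0\rho_0]=\sum_j\int_0^1\tr[O_sZ_{j,s}]\,ds .
\]

Each term is at most $\eta$. For $u=d(i,j)\ge4\ell$ we use a different bound. The operator $O_s^{(u/2)}$ is supported outside $b_j(u/4)$, and this ball contains the support of $\cL_{j,s}$. Hence
\[
|\tr[O_sZ_{j,s}]|\le\chi(u/4)+C\zeta(u/2).
\]
The total error is therefore at most
\[
\zeta(\ell)+C\ell^D\eta+C\sum_{u\ge4\ell}u^{D-1}\big(\chi(u/4)+\zeta(u/2)\big)\le Ce^{-r^a/C}.
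\]
This is at most $\epsilon/2$ for $r=C\log^{1/a}(1/\epsilon)$.

It remains to estimate the marginals of $\rho(x_0)$ on all balls of radius $\ell$ to trace norm $\epsilon/2$. Such a ball has at most $Q=O(\ell^D)$ qubits, so it suffices to estimate each of its Pauli expectations to error $2^{-Q}\epsilon/2$. Random Pauli measurements give unbiased estimators bounded by $3^Q$ \cite{HKP20}. By Hoeffding's inequality and a union bound, $N=O(36^Q\epsilon^{-2}\log(n4^Q/\delta))$ copies suffice.
\end{proof}

\section{The Lindbladian Phases of the XY Model}

We work on the $L\times L$ torus, so $n=L^2$. Define
\[
G_\beta(x,y)=\E_{\pi_\beta}[s_x\cdot s_y],\qquad S_\beta=\sum_yG_\beta(x,y),\qquad \mathbf M=\sum_xs_x .
\]
Then $\E_{\pi_\beta}|\mathbf M|^2=nS_\beta$. We define $\bKT$ as the supremum of the $\beta$ for which the two-point function on $\mathbb Z^2$, with free boundary conditions, decays exponentially.

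\subsection{Correlation Inequalities}

We use the following classical results.
\begin{enumerate}
\item[(a)] On any finite graph, the XY two-point function is non-negative and increases with each ferromagnetic coupling \cite{Gin70}.
\item[(b)] Let $G^{(k)}_\beta$ be the two-point function on the box $b_x(k)$ with free boundary conditions. For $z$ outside the box,
$G_\beta(x,z)\le\sum_{y:\,d(x,y)=k}G_\beta^{(k)}(x,y)G_\beta(y,z)$ \cite{Lie80,Riv80}.
\item[(c)] The first component of $\mathbf M$ has the Lee--Yang property \cite{DN75}, so $\E\mathbf M_1^4\le3(\E\mathbf M_1^2)^2$ \cite{New75}. By rotation invariance, this says $\E|\mathbf M|^4\le2(\E|\mathbf M|^2)^2$.
\item[(d)] A ferromagnetic Ising model in zero field satisfies the Griffiths and FKG inequalities. It can be sampled by giving independent uniform signs to the clusters of a random-cluster configuration, so $\ev{\sigma_x\sigma_y}$ is the probability that $x$ and $y$ are connected. This configuration increases stochastically with the couplings \cite{Gri06}.
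\end{enumerate}

A measure is \emph{associated} if increasing functions have non-negative covariance. If a measure is associated and the four functions $U\pm F$ and $U'\pm F'$ are increasing, then
\begin{equation}\label{eq:newman}
|\Cov(F,F')|\le\Cov(U,U').
\end{equation}
This inequality of Newman \cite{New80} follows by expanding $\Cov(U+F,U'\mp F')+\Cov(U-F,U'\pm F')\ge0$.

We also record a standard consequence of (a) and (b).

\begin{lemma}[The Two Regimes]\label{lem:sharp}
If $\beta<\bKT$, then $G_\beta(x,y)\le Ce^{-d(x,y)/C}$, with $C$ depending on $\beta$ but not on $L$. If $\beta\ge\bKT$, then $S_\beta\ge L/2$.
\end{lemma}

\begin{proof}
Let $\psi_k(\beta)=\sum_{y:\,d(x,y)=k}G_\beta^{(k)}(x,y)$. If $\psi_k(\beta)<1$ for some $k$, then iterating (b) gives exponential decay, both on $\mathbb Z^2$ and on all tori. For $\beta<\bKT$, such a $k$ exists by (a).

Since $\psi_k$ is continuous in $\beta$, no such $k$ exists for $\beta\ge\bKT$. In that case (a) gives $S_\beta\ge\sum_{0\le k\le(L-1)/2}\psi_k(\beta)\ge L/2$.
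\end{proof}

\subsection{The Spin Controls All Local Observables}

For a set of sites $P$, let $P^+$ be its union with its neighbours.

\begin{proposition}[Domination by Spin Correlations]\label{prop:dominate}
Let $F,F'$ be measurable functions with values in $[-1,1]$ that depend on the spins in $P,P'$ respectively. Then, with an absolute constant $C$,
\[
|\Cov_{\pi_\beta}(F,F')|\le C(1+\beta)^2|P|^2|P'|^2\sum_{x\in P^+,\,y\in P'^+}G_\beta(x,y).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: two Ising models.} Following \cite{Cha98}, write
\[
s_x=(\sigma_x\sin\phi_x,\ \tau_x\cos\phi_x),\qquad\phi_x\in[0,\pi/2],\quad\sigma_x,\tau_x\in\{\pm1\}.
\]
Given $\phi$, the signs $\sigma$ and $\tau$ form independent Ising models, with couplings $\beta\sin\phi_x\sin\phi_y$ and $\beta\cos\phi_x\cos\phi_y$. We denote their expectations by $\ev{\cdot}_\phi$. Thus $\ev{\sigma_x\sigma_y}_\phi$ increases with $\phi$, and $\ev{\tau_x\tau_y}_\phi$ decreases.

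The density of $\phi$ is proportional to the product of the two partition functions. Let $Z$ be the first, with couplings $J_e$, and let $\sigma_e$ be the product of the two signs on an edge $e$. For $x\ne y$,
\[
\partial_{\phi_x}\partial_{\phi_y}\log Z=\sum_{e,e'}(\partial_{\phi_x}J_e)(\partial_{\phi_y}J_{e'})\Cov(\sigma_e,\sigma_{e'}\mid\phi)+\sum_e(\partial_{\phi_x}\partial_{\phi_y}J_e)\ev{\sigma_e}_\phi\ge0
\]
by the Griffiths inequalities. The same holds for the second partition function, where the minus signs occur in pairs. By the FKG theorem, the law of $\phi$ is associated.

Put $\Gamma(x,y)=\E[\sigma_x\sigma_y]=\E[\tau_x\tau_y]$. Each $\phi_x$ is uniformly distributed, so association gives
\[
\tfrac12G_\beta(x,y)=\E\big[\sin\phi_x\sin\phi_y\ev{\sigma_x\sigma_y}_\phi\big]\ge(2/\pi)^2\,\Gamma(x,y).
\]
In particular $\Gamma\le2G_\beta$. We write $\Sigma=\sum_{x\in P,\,y\in P'}\Gamma(x,y)$.

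\medskip
\noindent\emph{Step 2: two bounds.} Let $u,u'$ be bounded functions of the spins in $P,P'$. Given $\phi$, the signs $(\sigma,\tau)$ are associated, and the functions $\norm u_\infty\sum_{x\in P}(\sigma_x+\tau_x)\pm u$ increase with the signs. The same holds for $u'$. Thus \eqref{eq:newman} gives
\begin{equation}\label{eq:condcov}
\E\big|\Cov(u,u'\mid\phi)\big|\le2\norm u_\infty\norm{u'}_\infty\Sigma .
\end{equation}

Suppose in addition that $u$ changes sign when all spins are reflected in some line through the origin. Then $\E u=0$ and
\begin{equation}\label{eq:odd}
|\E[uu']|\le\norm u_\infty\norm{u'}_\infty\Sigma .
\end{equation}
To see this, use rotation invariance to assume that the reflection is $\sigma\mapsto-\sigma$. Condition on $\phi$, $\tau$ and the clusters of $\sigma$. If no cluster meets both $P$ and $P'$, then flipping all clusters that meet $P$ negates $u$ and fixes $u'$. The conditional mean of $uu'$ is then zero. The remaining event has probability at most $\Sigma$.

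\medskip
\noindent\emph{Step 3: Lipschitz functions.} Assume for now that $F$ and $F'$ are $\kappa$-Lipschitz in each angle. Define
\[
u=\kappa\sum_{x\in P}\Big(\phi_x-\frac\pi4\Big)+\sum_{x,y\in P}(\sigma_x\sigma_y-\tau_x\tau_y),
\]
and define $u'$ from $P'$ in the same way. We have $\norm u_\infty\le(\kappa+2)|P|^2$. The reflection that exchanges the two spin components sends $\phi$ to $\pi/2-\phi$ and swaps $\sigma$ with $\tau$. It therefore negates $u$.

We claim that $\ev u_\phi\pm\ev F_\phi$ both increase with $\phi$. Let $\phi\le\bar\phi$, and couple the two random-cluster configurations for $\sigma$ monotonically. The law of the signs on $P$ depends only on how the clusters partition $P$. The two partitions differ only if some pair in $P$ is connected in the larger configuration and not in the smaller one. The total variation distance between the two laws of $\sigma|_P$ is thus at most
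\[
\frac12\sum_{x,y\in P}\big(\ev{\sigma_x\sigma_y}_{\bar\phi}-\ev{\sigma_x\sigma_y}_\phi\big).
\]
The same holds for $\tau$, with $\phi$ and $\bar\phi$ exchanged. Adding the direct dependence of $F$ on $\phi$ gives
\[
|\ev F_{\bar\phi}-\ev F_\phi|\le\ev u_{\bar\phi}-\ev u_\phi ,
\]
which proves the claim. The same argument applies to $F'$ and $u'$.

Now apply \eqref{eq:newman} to the law of $\phi$, followed by \eqref{eq:condcov} and \eqref{eq:odd}:
\begin{align*}
|\Cov(\ev F_\phi,\ev{F'}_\phi)|&\le\Cov(\ev u_\phi,\ev{u'}_\phi)\\
&=\E[uu']-\E\Cov(u,u'\mid\phi)\le3\norm u_\infty\norm{u'}_\infty\Sigma .
\end{align*}
Adding \eqref{eq:condcov} for the pair $F,F'$ yields
\begin{equation}\label{eq:lip}
|\Cov(F,F')|\le\big(2+3(\kappa+2)^2|P|^2|P'|^2\big)\Sigma .
\end{equation}

\medskip
\noindent\emph{Step 4: general functions.} If $P^+$ and $P'^+$ intersect, the proposition is trivial because $G_\beta(x,x)=1$. Otherwise, replace $F$ by its conditional expectation given the spins outside $P$. Then replace $F'$ by its conditional expectation given the spins outside $P'$. Neither step changes the covariance.

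The new functions depend only on $P^+\setminus P$ and $P'^+\setminus P'$, which have at most $4|P|$ and $4|P'|$ sites. Their derivative in any one angle is a conditional covariance with a function bounded by $4\beta$. So \eqref{eq:lip} applies to them with $\kappa=4\beta$, and $\Gamma\le2G_\beta$ completes the proof.
\end{proof}

\subsection{Cooling Gains a Power of the Distance}

\begin{proposition}[Strict Monotonicity]\label{prop:strict}
Let $0\le\beta_0<\beta_1$ and
\begin{equation}\label{eq:c}
c=\frac{\beta_1-\beta_0}{32(1+\beta_1)^2}.
\end{equation}
Then $G_{\beta_0}(x,y)\le(1+d(x,y))^{-c}\,G_{\beta_1}(x,y)$ for all $x,y$.
\end{proposition}

\begin{proof}
Let $0<\beta\le\beta_1$. For $m\in\mathbb Z^\Lambda$, put $g(m)=\E_{\pi_\beta}\cos(m\cdot\theta)$. Expanding the Gibbs weight shows that $0\le g(m)\le1$, and that $G_\beta(x,y)>0$. We first show that
\begin{equation}\label{eq:rsd}
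g(m)^2g(k)^2\le g(m+k)\,g(m-k).
\end{equation}
This is the XY analogue of an inequality for lattice Gaussians \cite{RSD17}, and it follows directly from the method of \cite{Gin70}.

Write two independent copies of the model as $\theta=u+v$ and $\theta'=u-v$. This substitution sends Haar measure to Haar measure. The joint weight becomes
\[
W(u,v)=\exp\Big(2\beta\sum_{z\sim w}\cos(u_z-u_w)\cos(v_z-v_w)\Big).
\]
It is even in $u$ and in $v$, and expanding the exponential shows that it is a positive semidefinite kernel. With $Z$ the XY partition function, define
\[
\mathcal B(p,p')=Z^{-2}\iint\cos(p\cdot u)\cos(p'\cdot v)\,W(u,v)\,du\,dv .
\]
Then $g(m)g(k)=\mathcal B(m+k,m-k)$, and in particular $\mathcal B(p,p)=g(p)$. So \eqref{eq:rsd} is the Cauchy--Schwarz inequality for the kernel $W$.

Now let $x\ne y$ and $m\cdot\theta=\theta_x-\theta_y$. Orient each edge $e=(z,w)$, and let $k_e\cdot\theta=\theta_z-\theta_w$. Define
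\[
a_e=\frac{g(m-k_e)+g(m+k_e)}{2g(m)},\qquad b_e=\frac{g(m-k_e)-g(m+k_e)}{2g(m)} .
\]
We have $a_e\ge0$, and \eqref{eq:rsd} says that $a_e^2-b_e^2\ge g(k_e)^2$. Since $\sqrt{t^2+b^2}-t$ decreases in $t$,
\begin{equation}\label{eq:derivative}
\partial_\beta\log g(m)=\sum_e\big(a_e-g(k_e)\big)\ge\sum_e\Big(\sqrt{1+b_e^2}-1\Big).
\end{equation}

For any $h\in\mathbb R^\Lambda$, the derivative of $\sin(m\cdot\theta)\exp(\beta\sum_e\cos(k_e\cdot\theta))$ in the direction $h$ integrates to zero. This gives
\[
h_x-h_y=\beta\sum_e(k_e\cdot h)\,b_e ,
\]
so $\beta b$ is a unit flow from $x$ to $y$. For $|p|\le1$ we have $\sqrt{1+b^2}\ge pb+\sqrt{1-p^2}\ge pb+1-p^2$. Provided that every $|k_e\cdot h|\le1$, inserting $p=k_e\cdot h$ in \eqref{eq:derivative} gives
\begin{equation}\label{eq:variational}
\partial_\beta\log G_\beta(x,y)\ge\frac{h_x-h_y}\beta-\sum_e(k_e\cdot h)^2 .
\end{equation}

We use a logarithmic test function, as in \cite{MS77}. With $\ell=d(x,y)$, set
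\[
h_z=t\log\frac{1+\ell}{1+\min(d(x,z),\ell)},\qquad t=\frac1{16(1+\beta_1)} .
\]
For $0\le i<\ell$, at most $8(i+1)$ edges join distance $i$ from $x$ to distance $i+1$. On each of them, $|k_e\cdot h|=t\log\frac{i+2}{i+1}\le\frac{t}{i+1}$. On all other edges $k_e\cdot h=0$. Hence $\sum_e(k_e\cdot h)^2\le8t^2\log(1+\ell)$.

Also $h_x-h_y=t\log(1+\ell)$ and $1/\beta\ge16t$. So the right-hand side of \eqref{eq:variational} is at least $8t^2\log(1+\ell)$. Integrating from $\beta_0$ to $\beta_1$ proves the claim, with the case $\beta_0=0$ following by continuity.
\end{proof}

\subsection{The Phase Diagram}

\begin{theorem}[No Fast Cooling]\label{thm:nocool}
Fix $\beta_1\ge\bKT$ and $0\le\beta_0<\beta_1$, and let $c$ be as in \eqref{eq:c}. Start from $\pi_{\beta_0}$, with on-site ancillas of any dimension in a product state. Evolve for time $t$ under a possibly time-dependent Lindbladian $\sum_j\cL_j$, where $\cL_j$ has norm $O(1)$ and acts on $b_j(R)$. Let $\pi'$ be the final law of the spins. If $R,t\le L^{c/500}$, then
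\[
\norm{\pi'-\pi_{\beta_1}}_{\mathrm{TV}}\ge\tfrac12-o(1)\qquad\text{as }L\to\infty .
\]
\end{theorem}

\begin{proof}
Put $r=\lfloor L^{c/100}\rfloor$. Denote the input by $\theta$, the output spins by $s'_x$, and their sum by $\mathbf M'$. Let $F_x(\theta)\in\mathbb R^2$ be the mean of the output spin at $x$ when only the terms inside $b_x(r)$ are kept. It depends only on the input in that ball, and $|F_x|\le1$.

Given $\theta$, the initial state is a product, so evolutions confined to disjoint balls give independent outputs. For large $L$, Lemma~\ref{lem:LR} therefore gives
\[
\big|\E[s'_x\mid\theta]-F_x\big|\le\frac1n,\qquad
\big|\E[s'_x\cdot s'_y\mid\theta]-F_x\cdot F_y\big|\le\frac1n\quad\text{if }d(x,y)>2r .
\]

Let $\mu=\sum_x\E F_x$, and expand $\E|\mathbf M'-\mu|^2$ as a sum over pairs $x,y$. The pairs with $d(x,y)\le2r$ contribute at most $Cnr^2$. Each other pair contributes the sum of the covariances of the corresponding components of $F_x$ and $F_y$, up to an error $3/n$. We bound these covariances by Proposition~\ref{prop:dominate}. Its prefactor is $O(r^8)$, and each value $G_{\beta_0}(x',y')$ occurs for $O(r^4)$ pairs. Since $S_{\beta_0}\ge1$,
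\begin{equation}\label{eq:variance}
\E|\mathbf M'-\mu|^2\le Cr^{12}\,nS_{\beta_0}.
\end{equation}

Next, split the sum defining $S_{\beta_0}$ at distance $L^{1/4}$. Proposition~\ref{prop:strict}, Lemma~\ref{lem:sharp} and $c<2$ give
\[
S_{\beta_0}\le9L^{1/2}+L^{-c/4}S_{\beta_1}\le19L^{-c/4}S_{\beta_1}.
\]
Write $w^2=nS_{\beta_1}=\E_{\pi_{\beta_1}}|\mathbf M|^2$. Then \eqref{eq:variance} is at most $CL^{-c/8}w^2$. For any fixed $\zeta\in(0,1)$, the event
\[
\mathcal A=\{|\mathbf M-\mu|\le\zeta w\}
\]
thus has probability $1-o(1)$ under $\pi'$.

Under $\pi_{\beta_1}$, fact (c) and the Paley--Zygmund inequality show that $|\mathbf M|>\sqrt\zeta\,w$ with probability at least $(1-\zeta)^2/2$. Given $|\mathbf M|$, the direction of $\mathbf M$ is uniform. A disc of radius $\zeta w$ covers at most a fraction $\sqrt\zeta$ of a circle of radius greater than $\sqrt\zeta\,w$. Hence
\[
\pi_{\beta_1}(\mathcal A)\le1-\tfrac12(1-\zeta)^2(1-\sqrt\zeta).
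\]
Letting $L\to\infty$ and then $\zeta\to0$ proves the theorem.
\end{proof}

\begin{corollary}[Phase Diagram of the XY Model]\label{cor:diagram}
For $\beta\ne\beta'$, we have $\pi_\beta\leftrightarrow\pi_{\beta'}$ if and only if $\max(\beta,\beta')<\bKT$.
\end{corollary}

\begin{proof}
Let $\beta<\beta'$. If $\beta'\ge\bKT$, then Theorem~\ref{thm:nocool} excludes $\pi_\beta\to\pi_{\beta'}$.

Suppose that $\beta'<\bKT$, and consider the linear path from $\beta$ to $\beta'$. With $V=h_j'(s)$, let $\bar V$ be the conditional mean of $V$ given the spins outside $b_j(r)$. The norm in \eqref{eq:response} equals
\[
\E|\bar V-\E V|=\Cov\big(V,\operatorname{sgn}(\bar V-\E V)\big).
\]
The second argument depends only on the $O(r)$ spins adjacent to the ball. By Proposition~\ref{prop:dominate}, fact (a) and Lemma~\ref{lem:sharp} at $\beta'$, this covariance is at most $Cr^3e^{-r/C}$, uniformly along the path. The path is therefore massive, and the classical version of Theorem~\ref{thm:phase} gives $\pi_\beta\leftrightarrow\pi_{\beta'}$.
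\end{proof}

\end{document}
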